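# SHARP ASYMPTOTICS FOR THE LOOK-AHEAD BIAS OF WINDOW NORMALIZATION IN FINANCIAL TIME SERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Price windows are usually normalized before they reach a sequence model. If the model is scored at positions inside the window, the normalizing statistics depend on moves that it has yet to predict. We determine how much this information is worth. Consider any stationary ergodic return process with a nondegenerate square-integrable martingale decomposition and finite conditional entropy. For four standard normalizations, the total cross-entropy gained by optimal direction forecasts in a window of length $\tau$ is $(\varrho Q/2+o(1))\log\tau$. Here $\varrho$ is the share of the innovation variance explained by the direction, and $Q$ is an integer. Without drift, $Q$ is 1 for last-value subtraction, 3 for centering, 7 for the z-score, and 8 when gap-free opens and closes are z-scored separately. For min-max normalization of driftless Gaussian VAR candlesticks with Brownian-bridge highs and lows, the same law holds with $Q=2$. Finally, for a Gaussian random walk with separately centered open, close and exponential-moving-average channels, we compute the worst-case spurious hit rate exactly. In exact arithmetic it passes from $1/2$ to $1$ when the number of channels is of order $\sqrt\tau$.

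## 1 INTRODUCTION

Normalization is a routine step in forecasting financial time series with recurrent neural networks (RNNs). Anonymous (2027) study its statistical cost for open-high-low-close (OHLC) data. They min-max normalize a window, predict the move that follows it, and bound the information that normalization removes.

Normalization can also add information. Sequence-to-sequence RNNs and decoder-only models are scored at every position of the window, and backtests sometimes fit a scaler on a sample that includes the test period. In both cases a causal network receives inputs that depend on its future labels. The protocol of Anonymous (2027) is free of this leak, but the leak is a recognized problem elsewhere (Vilhes et al., 2026; Nikolopoulos, 2026). Since real predictability in prices is weak, its size matters.

Three things make that size hard to determine. First, the leaked statistics are real numbers, so bounding the leak by their entropy gives infinity. Second, the optimal forecast is a nonlinear function of the whole prefix, and local limit theorems for it are not available under general dependence. Third, a direction forecast uses only part of the leaked information, and that part must be identified.

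We treat forecasts as bets. We bound the total gain of all fair bets, and show that bets on the price innovation already exhaust this budget. Splitting the innovation into its direction and a remainder then forces the share of each.

The contributions are as follows.

- **A universal law.** Under Assumption 4.1, which needs no Gaussianity or mixing rate, four moment-based normalizations leak $(\varrho Q/2+o(1))\log\tau$ nats, with explicit integers $Q$. On a Gaussian random walk, the z-score yields $(7/\pi+o(1))\log\tau$ nats of spurious skill.
- **Min-max normalization.** In the driftless OHLC model of Anonymous (2027), the law holds with $Q=2$. Anchoring at the first open and rounding the range makes the leak bounded.
- **A threshold for indicator channels.** On a Gaussian random walk in exact arithmetic, $o(\sqrt\tau)$ centered exponential moving averages leave the hit rate asymptotically at $1/2$. With $\omega(\sqrt\tau)$ of them, on time scales at least of order $\tau$, it tends to 1.

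## 2 RELATED WORK

### 2.1 Normalization for Sequence Models

Instance normalization is a standard component of forecasting networks (Kim et al., 2022). Berthelier et al. (2026) examine its limitations, and Ennadir et al. (2026) its effect on expressivity. Anonymous (2027) include its information loss in an excess-risk bound for RNNs. Vilhes et al. (2026) compare whole-window and causal normalizations experimentally, and note that the former leak during training.

### 2.2 Look-Ahead Bias in Financial Prediction

Nikolopoulos (2026) lists full-sample scaling among the sources of spurious predictability. RRST (2026) measures a leak caused by dividing benchmark prices by their full-series maximum. In econometrics, the bias caused by subtracting a sample mean motivates recursive mean adjustment (So & Shin, 1999). These works concern particular data sets or estimators. We ask how much the best causal model can gain.

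### 2.3 The Value of Anticipative Information

Information bounds on the value of side information go back to Kelly (1956) and Barron & Cover (1988). The closest theory is that of insider trading in continuous time (Pikovsky & Karatzas, 1996; Amendinger et al., 1998; Ankirchner et al., 2006). It identifies the insider's gain with a mutual information, which is infinite for continuously distributed statistics such as the terminal price or the maximum. For the terminal value of Brownian motion, the logarithmic divergence is classical. We use the Brownian identity from that theory as one step. To our knowledge, the discrete-time laws for the z-score and min-max, the universality over stationary processes, and the channel threshold are new.

## 3 PRELIMINARY

**Problem Settings.** Let $C_t$ be the log close, with $C_0=0$. Write $r_t=C_t-C_{t-1}$ and $Y_t=\mathbf 1\{r_{t+1}\ge0\}$. The filtration $\mathcal F_t$ is generated by a two-sided stationary ergodic sequence of observation vectors that includes $r_t$. Logarithms are natural, $I$ is mutual information, and $h$ is differential entropy.

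**Normalized Input.** Bars $1,\dots,\tau$ are normalized with statistics of the whole window, giving $\widetilde X_1,\dots,\widetilde X_\tau$. Define

$$\mathcal L_\tau=\sum_{t=1}^{\tau-1}I(Y_t;\widetilde X_{1:t}\mid\mathcal F_t),\qquad \mathcal S_\tau=\sum_{t=1}^{\tau-1}I(Y_t;\widetilde X_{1:t}).$$

The *leak* $\mathcal L_\tau$ is the total binary cross-entropy (BCE) that the full-history Bayes predictor saves when it is also shown the normalized prefix. The *skill* $\mathcal S_\tau$ is the saving over the best constant forecast for a model that sees only this prefix. If each $Y_t$ is a fair coin given $\mathcal F_t$, then $\mathcal S_\tau\le\mathcal L_\tau$ and all skill is spurious.

**Data-Generating Process.** For min-max normalization we use the VAR-BB model of Anonymous (2027). The vector $(O_t-C_{t-1},C_t-O_t)$ follows a stable stationary Gaussian VAR with nonsingular innovations. The high $H_t$ and low $L_t$ are the extremes of a Brownian bridge from $O_t$ to $C_t$. The bridges have independent noise with variance parameter $\sigma_b^2>0$.

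**RNN Class.** For fixed $\tau$, $\mathcal S_\tau$ is also the supremum of the saving over ReLU RNNs of all widths with an output at each step. Indeed, a shift register and a counter store $(t,\widetilde X_{1:t})$, and the remaining units form a one-hidden-layer network of these quantities. Such networks are dense in $L^1$ (Hornik, 1991), and BCE is Lipschitz in the logit.

## 4 LEAKAGE ANALYSIS OF NORMALIZED WINDOWS

### 4.1 Learning Settings

**Assumption 4.1.** *The returns satisfy $h(r_1\mid\mathcal F_0)>-\infty$ and*

$$r_t=\mu+\sigma D_t+\phi_{t-1}-\phi_t,\qquad\sigma>0.$$

*Here $D_t$ and $\phi_t$ are stationary square-integrable functions of the history through $t$, with $\mathbb E[D_1\mid\mathcal F_0]=0$ and $\mathbb ED_1^2=1$.*

This is the decomposition of Gordin (1969). The assumption covers the VAR-BB model. It also covers covariance-stationary GARCH models whose shocks have finite entropy. Define

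$$\varrho=\mathbb E\big[\mathbb E[D_1\mid\mathcal F_0,Y_0]^2\big]\in[0,1].$$

For a driftless Gaussian random walk, $\varrho=2/\pi$. For driftless GARCH with symmetric unit-variance shocks $\varepsilon_t$, $\varrho=(\mathbb E|\varepsilon_1|)^2$.

### 4.2 Moment-Based Normalization

Put $Z_u=C_u$, $A_u=\sum_{j=1}^uC_j$ and $B_u=\sum_{j=1}^uC_j^2$. Each normalization below exposes a subvector $\Gamma_\tau$ of $(Z_\tau,A_\tau,B_\tau)$.

| Normalization | $\Gamma$ | $Q$ if $\mu=0$ | $Q$ if $\mu\ne0$ |
|---|---|---|---|
| Subtract the last close | $Z$ | 1 | 1 |
| Subtract the mean close | $A$ | 3 | 3 |
| z-score the closes | $(A,B)$ | 7 | 8 |
| z-score the closes and the opens $O_t=C_{t-1}$ separately | $(Z,A,B)$ | 8 | 9 |

A statistic has weight $w$ if it fluctuates on the scale $u^{w/2}$, and $Q$ is the total weight. The weights of $Z$ and $A$ are 1 and 3. The weight of $B$ is 4 without drift and 5 with drift.

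**Thm 4.2 (Universal Leakage Law).** *Fix a process satisfying Assumption 4.1 and a normalization in the table. As $\tau\to\infty$,*

$$\mathcal L_\tau=\Big(\frac{\varrho Q}{2}+o(1)\Big)\log\tau.\tag{1}$$

*Suppose also that $\mathcal F_t$ is generated by the returns, $\mathbb E[r_{t+1}\mid\mathcal F_t]=0$ and $\mathbb P(Y_t=1\mid\mathcal F_t)=1/2$. Then (1) holds for $\mathcal S_\tau$ as well.*

The proof is in Appendices A and B. One might expect a long sample to dilute the leak, since a short test period barely changes the mean and variance. For an optimal forecaster it does not.

**Cor 4.3 (No Dilution).** *Under Assumption 4.1, for each normalization in the table, the last $n$ terms of $\mathcal L_\tau$ have the same sum for every $\tau\ge n+3$. This sum is $(\varrho Q/2+o(1))\log n$ as $n\to\infty$.*

### 4.3 Min-Max Normalization

Let $\overline H=\max_{1\le t\le\tau}H_t$ and $\underline L=\min_{1\le t\le\tau}L_t$. Min-max normalization maps every price $x$ in the window to $(x-\underline L)/(\overline H-\underline L)$.

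**Thm 4.4 (Min-Max Leakage).** *In any fixed VAR-BB model with $\mathbb Er_t=0$,*

$$\mathcal L_\tau=(\varrho+o(1))\log\tau.$$

*If the lag coefficients vanish, then also $\mathcal S_\tau=(2/\pi+o(1))\log\tau$.*

The proof is in Appendix C. A normalized high equal to 1 announces that the price will go no higher. A leveraged short position opened there multiplies wealth by about $\sqrt\tau$, and so does a long position opened at the low. The proof shows that nothing else contributes at leading order.

**Prop 4.5 (Bounded Leakage).** *In the same model, let $R=2^{\lceil\log_2(\overline H-\underline L)\rceil}$ and map each price $x$ to $\frac12+(x-O_1)/(2R)$. The inputs lie in $[0,1]$, their range exceeds $1/4$, and $\mathcal L_\tau=O(1)$.*

### 4.4 Indicator Channels

Let the returns be i.i.d. centered Gaussian and independent of $\mathcal F_0$. Take $q\ge2$ channels: the close, the open $O_t=C_{t-1}$, and $q-2$ moving averages

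$$M^{(i)}_t=\gamma_iM^{(i)}_{t-1}+(1-\gamma_i)C_t.$$

The rates $\gamma_i\in(0,1)$ are distinct, and the initial values are $\mathcal F_0$-measurable. Center each channel by its own window mean. Let $\mathrm{Hit}$ be the best probability of predicting $Y_t$ from $\widetilde X_{1:t}$, averaged over $2\le t\le\tau-1$.

**Thm 4.6 (Square-Root Threshold).** *In this model, for all $q\ge2$ and $\tau\ge3$,*

$$\sup_\gamma\mathrm{Hit}=1-\frac1{\pi(\tau-2)}\sum_{u=1}^{\tau-2}\arcsin\sqrt{v_{q,u}},\qquad v_{q,u}=\prod_{j=0}^{q-1}\frac{(u-1-j)_+}{u+j}.\tag{2}$$

*If $\tau\to\infty$ and $q^2/\tau\to\theta\in[0,\infty]$, this converges to*

$$1-\frac1\pi\int_0^1\arcsin\big(e^{-\theta/(2x)}\big)\,dx.\tag{3}$$

*If $\theta=\infty$, then $\mathrm{Hit}\to1$ for every choice of rates with $\min_i\gamma_i^\tau$ bounded away from zero. This last statement also holds for z-scored channels.*

The proof is in Appendix D. The theorem assumes exact arithmetic. If each channel mean is stored in $b$ bits before it is subtracted, the chain rule limits the leak to $qb\log2$ nats.

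## 5 NUMERICAL ILLUSTRATION

We evaluate the formulas and report no training experiments. For $\tau=512$ with only the open and close, (2) gives a hit rate of about 55% on pure noise. The limit (3) is about 75% for $q=\sqrt\tau/2$ and about 89% for $q=\sqrt\tau$.

A real Gaussian signal with a small signal-to-noise ratio $\lambda$ saves about $\lambda/\pi$ nats per direction forecast. To leading order, a normalized Gaussian random walk therefore offers as much total skill as a real signal with $\lambda=Q\log\tau/\tau$.

## 6 CONCLUSION

Under the stated assumptions, the leak of a normalized price window is governed by two numbers: an integer $Q$ and the share $\varrho$ of the innovation that the direction reveals. Persistence, tails and volatility clustering enter the leading term only through $\varrho$. In the driftless VAR-BB model, the coefficient for the z-score is 3.5 times that for min-max normalization. On a Gaussian random walk, enough separately normalized indicators reveal almost every direction.

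These results describe optimal forecasters. They do not say how much of the leak gradient descent finds, and the error term in (1) is not uniform over processes. Quantile-based normalization and infinite-variance returns are not covered.

## A REDUCTION TO BETTING

Let $G=\Gamma_\tau$, or $G=(\overline H,\underline L)$ for min-max. Two distinct raw prices and their normalized values determine a channel's affine map. Hence, up to null sets, $\mathcal F_t\vee\sigma(\widetilde X_{1:t})=\mathcal F_t\vee\sigma(G)$ for $t\ge3$.

A *bet* is a sequence of factors $k_t(g)\ge0$ with the following properties:

- $k_t$ is jointly measurable in $g$ and the history through $t+1$;
- for every $g$, $k_t(g)$ has mean 1 under a fixed regular conditional law given $\mathcal F_t$;
- $\log k_t(G)$ is integrable, and $k_t=1$ for $t\ge\tau-3$.

The wealth $K_s(g)=\prod_{0\le t<s}k_t(g)$ is a martingale for each $g$. The *gain* of the bet is $\mathbb E\log K_\tau(G)$.

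Let $p_t(y)$ and $p_t(y\mid g)$ be the laws of $Y_t$ given $\mathcal F_t$ and given $(\mathcal F_t,G=g)$. Choose the second to vanish wherever the first does. The *label bet* $k_t^Y(g)=p_t(Y_t\mid g)/p_t(Y_t)$ has gain $\mathcal L_\tau+O(1)$.

Let $\Delta_t$ be a bounded stationary martingale difference sequence. A *linear bet* on $\Delta$ has factors $1+a_t(g)\Delta_{t+1}$, where the stake $a_t(g)$ is $\mathcal F_t$-measurable and $|a_t|\,\|\Delta\|_\infty\le1/2$. Write

$$\beta=\frac{\mathbb E[\Delta_1D_1]}{\mathbb E\Delta_1^2},\qquad \chi(\Delta)=\frac{\mathbb E[\Delta_1D_1]^2}{\mathbb E\Delta_1^2},$$

with both equal to zero if $\Delta=0$.

Split $D_1=D'+D''$, where $D'=\mathbb E[D_1\mid\mathcal F_0,Y_0]$. Define $\Delta'_1$ by truncating $D'$ and subtracting its conditional mean given $\mathcal F_0$. Define $\Delta''_1$ by truncating $D''$ and subtracting its conditional mean given $(\mathcal F_0,Y_0)$. Extend both by stationarity. As the truncation level grows, they converge in $L^2$ to $D'$ and $D''$. Thus $\chi(\Delta')\to\varrho$ and $\chi(\Delta'')\to1-\varrho$.

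**Lemma A.1.** *Suppose the following hold at every truncation level.*

1. *(Budget.) The bets $k_t^Y(1+a_t\Delta''_{t+1})$ gain at most $(1+o(1))\frac Q2\log\tau$.*
2. *(Extraction.) For $\Delta\in\{\Delta',\Delta''\}$, every $\epsilon>0$ and all large $\tau$, some linear bet on $\Delta$ gains at least $(\chi(\Delta)-\epsilon)\frac Q2\log\tau$.*

*Then (1) holds.*

*Proof.* The variable $\Delta'_{t+1}$ is a function of $Y_t$ and the past. So $p_t(y)(1+a_t(G)\Delta'_{t+1}(y))$ is a probability forecast, and it gains no more than the Bayes forecast. This gives the lower bound.

Since $\Delta''_{t+1}$ has mean zero given $(\mathcal F_t,Y_t)$, the product in item 1 is a bet. Its gain is the sum of the two gains. Therefore

$$\mathcal L_\tau\le(1-\chi(\Delta'')+\epsilon+o(1))\tfrac Q2\log\tau.$$

Let $\epsilon\to0$ and remove the truncation. □

## B PROOF OF THM 4.2 AND COR 4.3

Let $\Gamma_{t,u}$ be the statistic $\Gamma_u$ computed from the path $(C_{t+j}-C_t)_{j\le u}$, and likewise for its coordinates. Then

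$$\begin{aligned}Z_{t+u}&=C_t+Z_{t,u},\\ A_{t+u}&=A_t+uC_t+A_{t,u},\\ B_{t+u}&=B_t+uC_t^2+2C_tA_{t,u}+B_{t,u}.\end{aligned}\tag{4}$$

Given $\mathcal F_t$, the vector $G$ is thus an affine image of $\Gamma_{t,\tau-t}$ with determinant 1. For $t\ge3$, the $t$-th term of $\mathcal L_\tau$ therefore equals $I(Y_0;\Gamma_{\tau-t}\mid\mathcal F_0)$. So Cor 4.3 follows from (1).

### B.1 Budget

Let $d\le3$ be the dimension of $\Gamma$. We first show that $h(\Gamma_d\mid\mathcal F_0)>-\infty$. For $d=1$ this is assumed. For $d=2,3$, the map $(r_1,\dots,r_d)\mapsto\Gamma_d$ is at most two-to-one, with Jacobian $2|r_2|$. Hence

$$h(\Gamma_d\mid\mathcal F_0)\ge d\,h(r_1\mid\mathcal F_0)+\mathbb E\log|r_2|.$$

The last term is finite. Indeed, Gibbs' inequality against a density proportional to $|x|^{-1/2}e^{-|x|}$ gives $h(r_1)\le O(1)+\frac12\mathbb E\log|r_1|+\mathbb E|r_1|$.

Each coordinate of $G$ of weight $w$ is within $O(\tau^{w/2})$ in $L^1$ of its value on the path $C_j=\mu j$. Let $\nu$ be the product of Laplace densities with these centers and scales $\tau^{w/2}$. Then $-\mathbb E\log\nu(G)\le\frac Q2\log\tau+O(1)$.

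Let $f$ be the conditional density of $G$ given $\mathcal F_{\tau-d}$. By (4), $-\mathbb E\log f(G)=h(\Gamma_d\mid\mathcal F_0)$. For any bet, $K_\tau(g)$ is $\mathcal F_{\tau-d}$-measurable, so Jensen's inequality gives

$$\mathbb E\log\frac{K_\tau(G)\nu(G)}{f(G)}\le\log\mathbb E\int K_\tau(g)\nu(g)\,dg=0.$$

Every bet therefore gains at most $\frac Q2\log\tau+O(1)$.

### B.2 The Brownian Problem

Let $W$ be standard Brownian motion. Let $\Gamma^W$ be the subvector of $(W_1,\int_0^1W_s\,ds,\int_0^1W_s^2\,ds)$ corresponding to $\Gamma$. If $\mu\ne0$, replace the third coordinate by $\int_0^1sW_s\,ds$.

The entropy $h(\Gamma^W)$ is finite. It is bounded above because the variances are finite, and the linear coordinates form a nondegenerate Gaussian vector. For the quadratic coordinate, write $W=\zeta e+W^\circ$. Here $e$ is a Cameron–Martin unit vector annihilated by the linear coordinates, and $\zeta\sim N(0,1)$ is independent of $W^\circ$. Given $W^\circ$, the integral $\int W^2$ is quadratic in $\zeta$ with a fixed positive leading coefficient. Its conditional entropy is bounded below, because $\inf_x\mathbb E\log|\zeta+x|>-\infty$.

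Given $W_{[0,1/2]}$, the vector $\Gamma^W$ is a determinant-one affine image of the same statistic of an independent Brownian motion run for time $1/2$. Brownian scaling multiplies a coordinate of weight $w$ by $2^{-w/2}$. Consequently

$$I(\Gamma^W;W_{[0,1/2]})=\tfrac Q2\log2.\tag{5}$$

We use the following known identity (Föllmer, 1985; Ankirchner et al., 2006). When this mutual information is finite, the filtration generated by $\Gamma^W$ and $W$ carries a predictable process $\alpha$ such that $W-\int\alpha\,ds$ is a Brownian motion on $[0,1/2]$. Moreover, the mutual information equals $\frac12\mathbb E\int_0^{1/2}\alpha^2ds$.

For every bounded predictable step process $a$, it follows that

$$\mathbb E\Big[\int_0^{1/2}a\,dW-\frac12\int_0^{1/2}a^2ds\Big]=\frac Q2\log2-\frac12\mathbb E\int_0^{1/2}(a-\alpha)^2ds.\tag{6}$$

Consider step processes with dyadic breakpoints whose values are bounded continuous functions of $\Gamma^W$ and finitely many past values of $W$. They are dense among predictable processes in $L^2$. Fix one for which (6) is at least $(1-\epsilon)\frac Q2\log2$.

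### B.3 Extraction

Fix a bounded stationary martingale difference sequence $\Delta$. For each power of two $u$ with $u_0\le u\le\tau/2$, consider the block $\tau-u\le t<\tau-u/2$. These blocks are disjoint, and there are $\log_2\tau-O(1)$ of them.

Starting at time $\tau-u$, apply the functional central limit theorem for stationary ergodic square-integrable martingale differences (Billingsley, 1999). The partial sums of $(D,\Delta)$, scaled by $u^{-1/2}$, converge to

$$(W,W'),\qquad W'=\mathbb E[\Delta_1D_1]\,W+W^\perp,$$

where $W^\perp$ is a possibly degenerate Brownian motion independent of $W$.

Since $\max_{j\le u}|\phi_j|=o_P(\sqrt u)$, the centered and rescaled price path also converges to $W$. The centered and rescaled $\Gamma_{\tau-u,u}$ converges jointly to $\Gamma^W$. When $\mu\ne0$, this uses

$$B_u-\mu^2\sum_jj^2=2\mu\sum_jj(C_j-\mu j)+O_P(u^2).$$

On the block, stake $\beta u^{-1/2}$ times the step process $a$, evaluated at the rescaled statistic and past path. By (4), the stake is a function of $G$ and the past. It is admissible once $u_0$ is large.

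By Taylor expansion and the ergodic theorem, the log wealth earned on the block converges in law to

$$\beta\int_0^{1/2}a\,dW'-\tfrac12\beta^2\,\mathbb E\Delta_1^2\int_0^{1/2}a^2ds.$$

This log wealth is bounded in $L^2$: up to a bounded term, it is a fixed finite sum of normalized martingale increments with bounded coefficients. Its mean therefore converges, and the limit is $\chi(\Delta)$ times (6). By stationarity the mean depends only on $u$. Summing over blocks proves extraction, and Lemma A.1 gives (1).

### B.4 Forecasting from the Normalized Prefix

Under the additional hypotheses, $\mathcal S_\tau\le\mathcal L_\tau$, $D_t=r_t/\sigma$, and

$$D'=(2Y_0-1)\,\mathbb E[|r_1|\mid\mathcal F_0]/\sigma.$$

We can therefore bring $\chi(\Delta)$ arbitrarily close to $\varrho$ by taking $\Delta_{t+1}=(2Y_t-1)\psi(r_t,\dots,r_{t-p})$, with $\psi$ bounded and continuous.

The normalized prefix determines $\Gamma_{t,\tau-t}$ in normalized units. For the first three normalizations, this follows from the applicable identities among $\widetilde C_\tau=0$, $\sum_j\widetilde C_j=0$ and $\sum_j\widetilde C_j^2=\tau$. For the fourth, the relations $O_2=C_1$ and $O_3=C_2$ identify the affine map between the channels. The difference of the channel means is $(C_\tau-O_1)/\tau$, which also gives the last close.

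Only the unit of measurement is missing. Let the forecaster rescale the observed increments so that their mean square over $2\le j\le\tau/2$ equals $\sigma^2$. It then observes $\kappa r_j$, where $\kappa$ is $\mathcal F_{\lfloor\tau/2\rfloor}$-measurable and tends to 1 in probability. Apply the rule of B.3 to these rescaled data.

On the blocks, $(2Y_t-1)\psi(\kappa r_t,\dots,\kappa r_{t-p})$ is still a bounded martingale difference sequence. Its $L^2$ distance from $\Delta_{t+1}$ tends to zero uniformly in $t$, so its partial sums change by $o(\sqrt u)$ in $L^2$. The rescaled stakes are bounded continuous functions of the data. Hence the block means have the same limit as $u\to\infty$, uniformly over $\tau\ge2u$. The resulting forecasts use only $\widetilde X_{1:t}$, which proves the lower bound for $\mathcal S_\tau$. □

## C PROOF OF THM 4.4 AND PROP 4.5

Choose units with $\sigma=1$. In a stable Gaussian VAR, the $D_t$ are i.i.d. standard Gaussian and independent of the past, and $\phi_t$ is linear in the VAR state. Both $\Delta'$ and $\Delta''$ are functions of finitely many consecutive VAR vectors. We verify Lemma A.1 with $Q=2$.

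Put $b=\log\tau$ and $N_t=\sum_{j=1}^tD_j$. Let $\Omega_0$ be the event that $H_t-L_t$, $|D_t|$ and $|\phi_t|$ are at most $b$ for $0\le t\le\tau$. By Gaussian tails, $\mathbb P(\Omega_0^c)$ decays faster than any power of $\tau$. On $\Omega_0$ we have $|N_t-C_t|\le2b$.

### C.1 Budget

**Lemma C.1.** *Suppose $k_t\le2/p_t(Y_t)$ and $k_t$ depends on bar $t+1$ only through its open and close. Then the gain is at most $\log\tau+O(\log\log\tau)$.*

*Proof.* Let $\mathcal G_i=\mathcal F_{i-1}\vee\sigma(O_i,C_i)$. For $x\ge\max(O_i,C_i)$, the bridge satisfies

$$\mathbb P(H_i>x\mid\mathcal G_i)=\exp\{-2(x-O_i)(x-C_i)/\sigma_b^2\}.$$

The conditional density of $H_i$ is this probability times $\lambda_i(x)=2|2x-O_i-C_i|/\sigma_b^2$. The low satisfies the symmetric statement.

Let $\nu$ be the centered Laplace density of scale $\sqrt\tau$. Write $H^*_{i-1}=\max_{1\le j<i}H_j$, with $H_0^*=-\infty$. Call $i$ an *upper record* if $H_i>H^*_{i-1}$, and define lower records likewise. Since $K_i(x,y)$ is $\mathcal G_i$-measurable,

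$$\mathbb E\Big[\frac{K_i(H_i,y)\nu(H_i)}{\lambda_i(H_i)}\mathbf 1\{H_i>H^*_{i-1}\}\,\Big|\,\mathcal G_i\Big]\le\int\nu(x)\,\mathbb E\big[K_i(x,y)\mathbf 1\{H^*_{i-1}<x<H_i\}\mid\mathcal G_i\big]\,dx.$$

For fixed $x$, the events on the right are disjoint and $\mathcal F_i$-measurable. The martingale property therefore gives

$$\mathbb E\Big[\sum_{\text{upper records }i>s}\frac{K_i(H_i,y)\nu(H_i)}{\lambda_i(H_i)}\,\Big|\,\mathcal F_s\Big]\le\int K_s(x,y)\nu(x)\,dx.\tag{7}$$

Here $y$ may be $\mathcal F_s$-measurable. The same inequality holds for lower records.

Now sum over upper records $i$ and lower records $j>i$. Replace $K_\tau$ by $K_j$ using the martingale property. Apply (7) first to the lows with $s=i$, and then to the highs with $s=0$. This gives

$$\mathbb E\sum_{i<j}K_\tau(H_i,L_j)\frac{\nu(H_i)\nu(L_j)}{\lambda_i(H_i)\lambda_j(L_j)}\le1.$$

The opposite order is identical. Let $\Omega_1$ be the event that the two window extremes occur in different bars, and put $\Lambda=4\max_i(H_i-L_i)/\sigma_b^2$. The extremes are records, so

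$$\mathbb E\big[K_\tau(G)\,\nu(\overline H)\nu(\underline L)\,\Lambda^{-2};\Omega_1\big]\le2.$$

Doob's inequality gives $\mathbb E|\overline H|+\mathbb E|\underline L|=O(\sqrt\tau)$, and Gaussian tails give $\mathbb E\log^+\Lambda=O(\log\log\tau)$. Using $\log z\le z$, we obtain

$$\mathbb E[\log K_\tau(G);\Omega_1]\le\log\tau+O(\log\log\tau).$$

On $\Omega_0\setminus\Omega_1$, six disjoint increments of $N$, each of length about $\tau/6$, are all $O(b)$. Thus $\mathbb P(\Omega_1^c)=O(b^6\tau^{-3})$. The bound on $k_t$ implies $\|\log^+K_\tau(G)\|_2=O(\tau)$, so $\Omega_1^c$ contributes at most $o(1)$. □

### C.2 Extraction

Fix a bounded martingale difference sequence $\Delta$ that is a stationary function of finitely many consecutive VAR vectors.

**Uniform averages.** The VAR is geometrically $\beta$-mixing (Mokkadem, 1988). Hence centered sums of $\ell$ consecutive values of $D^2$, $D\Delta$ or $\Delta^2$ have $p$-th moment $O_p(\ell^{p/2})$ for every $p>2$ (Yokoyama, 1980).

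Apply Markov's inequality with $\ell=\lceil\tau^\delta\rceil$, and then let $\delta\to0$ slowly. We obtain $\ell=\tau^{o(1)}$ with $\ell\ge b^2$, and an event $\Omega\subset\Omega_0$ with $\mathbb P(\Omega^c)=O(\tau^{-2})$. On $\Omega$, all length-$\ell$ averages of the three sequences within the window are within $\ell^{-1/4}$ of their means.

**The stakes.** Put $c=\ell^2$. Stake nothing until a window extreme has been attained. Afterwards, for $t<\tau-3$, use

$$a_t=-\frac1{\overline H+c-N_t}\qquad\text{or}\qquad a_t=\frac1{N_t-\underline L+c},$$

according as the more recently attained extreme is the high or the low, with ties broken arbitrarily. Stake nothing if the denominator is below $c/2$. For large $\tau$ this never happens on $\Omega$.

On $\Omega$, $1+a_tD_{t+1}$ is a ratio of consecutive denominators, so the product telescopes on each of the two legs. Each leg starts with denominator $c+O(b)$ and earns log wealth at least $-1$. By Donsker's theorem, with probability tending to 1 both legs end with denominator at least $\sqrt\tau/\log\tau$. Since $c=\tau^{o(1)}$,

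$$\mathbb E\Big[\sum_t\log(1+a_tD_{t+1});\Omega\Big]\ge(1-o(1))\log\tau.\tag{8}$$

**Quadratic expansion.** Fix $x,y\in\mathbb R$ and let $U=xD+y\Delta$. On $\Omega$, $|a_tU_{t+1}|=O(b/c)$. Split time into blocks of length $\ell$. Within a block the denominator changes by at most $\ell b=o(c)$, so $a_t^2$ is constant up to a factor $1+o(1)$.

The exceptions are at most two switching blocks and one incomplete block. They contribute $O(\ell b^2/c^2)=o(1)$ to the quadratic terms. Therefore, uniformly on $\Omega$,

$$\sum_t\log(1+a_tU_{t+1})=\sum_ta_tU_{t+1}-\big(\tfrac12\mathbb EU_1^2+o(1)\big)\sum_ta_t^2+o(1).\tag{9}$$

**First-order optimality.** Define

$$J(U)=\frac{\mathbb E[\sum_ta_tU_{t+1};\Omega]}{\log\tau},\qquad V=\frac{\mathbb E[\sum_ta_t^2;\Omega]}{\log\tau}.$$

Replacing $D$ by $D\mathbf 1\{|D|\le b\}$ preserves the martingale property and changes nothing on $\Omega$. It makes $1+a_tU_{t+1}$ a bet to which Lemma C.1 applies. The event $\Omega^c$ contributes $o(1)$ to its gain. Thus (9) gives

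$$J(U)-\big(\tfrac12\mathbb EU_1^2+o(1)\big)V\le1+o(1).\tag{10}$$

By (8), the left side is at least $1-o(1)$ for $U=D$. Combining this with (10) for $U=D/2$ gives $V\le4+o(1)$. Then (10) for $\pm U$ shows that $J(U)$ is bounded.

Pass to a subsequence along which $(J(D),J(\Delta),V)\to(j_1,j_2,v)$. The quadratic

$$xj_1+yj_2-\tfrac v2\,\mathbb E(xD_1+y\Delta_1)^2$$

has maximum value 1, attained at $(1,0)$. Its derivatives vanish there, so $j_1=v$ and $j_2=v\,\mathbb E[D_1\Delta_1]$. Its value there gives $v=2$. At $(0,\beta)$ it therefore equals $\chi(\Delta)$.

This holds along every convergent subsequence. Hence the stakes $\beta a_t$ on $\Delta$ gain $(\chi(\Delta)+o(1))\log\tau$, and Lemma A.1 proves the formula for $\mathcal L_\tau$.

### C.3 Forecasting from the Normalized Prefix

If the lag coefficients vanish, then $N=C$, $\varrho=2/\pi$ and $\mathcal S_\tau\le\mathcal L_\tau$. Take $\Delta_{t+1}=2Y_t-1$, so that $\chi(\Delta)=2/\pi$.

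Let $\kappa$ be the root mean square of $r_2,\dots,r_{t_0}$, where $t_0=\lceil\sqrt\tau\rceil$. Replace $c$ by $\kappa c$ and multiply the stakes by $\kappa$. Do not bet if an extreme occurs by time $t_0$, an event whose probability tends to zero. The new stakes are scale-free, so they are functions of the normalized prefix.

Add the condition $|\kappa-1|\le\tau^{-1/8}$ to $\Omega$. Before multiplication by $\kappa$, the stakes still satisfy (8). Expansion (9) holds both before and after. Together these give $J(D)-(\frac12+o(1))V\ge1-o(1)$ for the new stakes. The rest of C.2 is unchanged. Thus the forecast $\mathbb P(Y_t=1)=\frac12(1+\beta a_t)$ saves $(2/\pi+o(1))\log\tau$. □

### C.4 Proof of Prop 4.5

The claims about the inputs follow from $R/2<\overline H-\underline L\le R$. Given the raw past, the prefix is a function of $R$. By the chain rule, $\mathcal L_\tau$ is at most the Shannon entropy of the integer $\log_2R$.

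The range has mean $O(\sqrt\tau)$. It is at least $|C_\tau-C_1|$, and $C_\tau-C_1$ is Gaussian with variance of order $\tau$. Therefore $\mathbb E|\log_2(R/\sqrt\tau)|=O(1)$. Gibbs' inequality against a two-sided geometric law now bounds the entropy. □

## D PROOF OF THM 4.6

**Reduction to a projection.** Fix $t\ge2$ and put $u=\tau-t$. Index the future returns as $r_{\tau+1-j}$, $1\le j\le u$. The coefficients of this return in the window sums of the close, the open and the $i$-th average are

$$j,\qquad j-1,\qquad j-\frac{\gamma_i(1-\gamma_i^j)}{1-\gamma_i}.$$

Given the raw past, the channel means thus reveal exactly the sums $\sum_jf(j)r_{\tau+1-j}$ for

$$f\in\mathcal V=\operatorname{span}\{1,\ j,\ \gamma_1^j,\dots,\gamma_{q-2}^j\}.$$

These sums are also linear functions of the centered prefix alone. Each centered channel sums to zero, so its future total is known. The part of that total due to the past is determined by its current value and its offset from $C_t$. The offsets are observable, since

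$$C_t-O_t=C_t-C_{t-1},\qquad(1-\gamma_i)(C_t-M^{(i)}_t)=\gamma_i(M^{(i)}_t-M^{(i)}_{t-1}).$$

Let $v$ be the fraction of the variance of $r_{t+1}$ that these sums leave unexplained. The optimal prediction is the sign of the conditional mean. By the Gaussian orthant formula, it errs with probability $\pi^{-1}\arcsin\sqrt v$.

A nonzero element of $\mathcal V$ has at most $q-1$ real zeros. For $u\le q$, interpolation therefore gives $v=0=v_{q,u}$. For $u>q$, least squares gives

$$\frac v{1-v}=\min\Big\{\sum_{j<u}f(j)^2:\ f\in\mathcal V,\ f(u)=1\Big\}.\tag{11}$$

**Polynomials.** Suppose $\mathcal V$ is replaced by the polynomials of degree below $q$. Then $v$ is the ratio of their Gram determinants on $u-1$ and on $u$ consecutive integers. The monic discrete Chebyshev polynomial of degree $j$ on $u$ points has squared norm (Szegő, 1975, §2.8)

$$\frac{(j!)^4}{(2j)!\,(2j+1)!}\prod_{i=-j}^{j}(u+i).$$

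Taking the ratio and multiplying over $j<q$ gives $v=v_{q,u}$.

**Comparison.** We compare functions with the same zeros, a classical method for exponential sums (Borwein & Erdélyi, 1995). First replace the pair $\{1,j\}$ by $\{1,\gamma_0^j\}$ with $\gamma_0<1$. Letting $\gamma_0\uparrow1$ at the end recovers $\mathcal V$.

The space now has distinct exponents $\xi_1,\dots,\xi_q\in[\log\gamma_{\min},0]$. The Harish-Chandra–Itzykson–Zuber formula (Itzykson & Zuber, 1980) states that

$$\det(e^{\xi_ix_l})=c_q\prod_{i<l}(\xi_l-\xi_i)(x_l-x_i)\int_{U(q)}\exp\Big(\sum_{i,l}\xi_ix_l|U_{il}|^2\Big)\,dU,\qquad c_q>0.$$

Fix distinct $x_1,\dots,x_{q-1}$ and let $x_q=x$ vary. Up to a constant factor, the exponential sum with these zeros is

$$\Psi(x)\prod_{l<q}(x-x_l),\qquad\Psi>0,\quad\log\gamma_{\min}\le(\log\Psi)'\le0.$$

In particular, $1\le\Psi(j)/\Psi(u)\le\gamma_{\min}^{-u}$ for $1\le j\le u$.

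In both the exponential and the polynomial space, the minimizer $f$ of (11) has $q-1$ sign changes below $u$. Suppose it had fewer. Choose $f_1$ in the same space with simple zeros at those sign changes and at $u$, and with its remaining zeros to the right of $u$. Then $ff_1$ has constant sign below $u$. It is nonzero at one of the $u-1\ge q$ integers $1,\dots,u-1$. This contradicts the optimality condition $\sum_{j<u}f(j)f_1(j)=0$.

Transferring the zeros of each minimizer to the other space now gives

$$\frac{v_{q,u}}{1-v_{q,u}}\le\frac v{1-v}\le\gamma_{\min}^{-2u}\,\frac{v_{q,u}}{1-v_{q,u}}.\tag{12}$$

The left inequality bounds $\mathrm{Hit}$ by (2). The right inequality shows that this bound is approached as all rates tend to 1.

**Limits.** We have $v_{q,u}=\prod_{j<q}\big(1-\frac{2j+1}{u+j}\big)_+$. If $q^2/\tau\to\theta<\infty$ and $u/\tau\to x>0$, this tends to $e^{-\theta/x}$. Bounded convergence gives (3).

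If $\theta=\infty$, then $v_{q,u}\le\exp\{-q^2/(\tau+q)\}\to0$ uniformly in $u$. This gives (3) in that case too. By (12), $v\to0$ uniformly whenever $\gamma_{\min}^\tau$ is bounded away from zero, so $\mathrm{Hit}\to1$.

For z-scored channels, $\widetilde M^{(i)}_t-\gamma_i\widetilde M^{(i)}_{t-1}$ is an affine function of $\widetilde C_t$, and $\widetilde O_t$ is an affine function of $\widetilde C_{t-1}$. The values at $t=2,3$ almost surely identify all relative scales. From $t=3$ onward, the centered prefix is thus known up to a common positive factor. That factor does not affect the sign of a linear predictor, so $\mathrm{Hit}\to1$ for these channels as well. □
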